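# Nearly similar double robust inference for continuous updating GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We correct and sharpen the $\chi^2$ bound of Kleibergen and Zhan for the double robust Lagrange multiplier (DRLM) statistic, which tests the pseudo-true value in continuous updating GMM under misspecification and weak identification. For general covariance matrices their bound is false, also at the 5% level. We adjust the weight matrix so that the bound holds for every covariance matrix and every number of moments. The limiting null rejection probability is then also at least $\alpha-C/r$, where $r$ is the effective number of moments and $C$ depends only on the level $\alpha$ and the number of parameters. Once $r$ exceeds a threshold, the new test rejects whenever the DRLM test does. For Kronecker covariance matrices we give fully explicit size correct tests, which dominate the DRLM test for any number of moments and attain the invariant power envelope as that number grows.

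## 1 Introduction

Inference in the generalized method of moments (GMM) has been made robust in two directions. The tests of Stock and Wright (2000), Moreira (2003) and Kleibergen (2005) allow for weak identification but need correctly specified moments. Those of Hall and Inoue (2003) and Hansen and Lee (2021) allow for misspecification but need strong identification.

Kleibergen and Zhan (2021, 2025), henceforth KZ, address both problems with the DRLM statistic. Their main result, Theorem 5 in the 2021 version to which we refer throughout, states that its null limit is bounded by a $\chi^2(m)$ distribution, with $m$ the number of parameters. It leaves two issues open. First, its proof treats extreme parameter values analytically and the remaining ones numerically. Second, the weight matrix counts one variance component twice, so that a 5% test can reject as little as 0.56% of the time. KZ reduce the second problem with critical values calibrated by simulation for one parameter and 25 moments, and they leave further power gains for future work.

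The closest later work concerns a single parameter in instrumental variables regression. Yap (2025) combines a score with a debiased variance estimator. His test is asymptotically valid and optimal when the instruments are many or strong, but not when they are few and weak. Ding and Yap (2026) cover the latter case with two tests of one quadratic restriction, both of which spend part of the level on a Bonferroni first step. They also note that the plug-in score test is invalid for their estimand. The curvature bounds of Andrews and Mikusheva (2016) apply more generally but are conservative. Drton and Xiao (2016) and Dufour et al. (2013) study Wald statistics at singular points of polynomial hypotheses.

We show that the KZ bound fails in general and replace it by a two-sided bound for a corrected statistic. Debiasing the variance of a product is an old idea, see Goodman (1960), and it underlies Yap (2025). Our contribution is that all but a bounded number of moments' worth of the bias can be removed while the rejection probability stays at or below $\alpha$, without a remainder term. This holds for any number of parameters and moments, with the ordinary $\chi^2(m)$ critical value and without a first step. The required number is proved to be finite in general and is given explicitly for Kronecker covariance matrices.

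The second section states the assumptions and the limit problem. The third section contains the counterexamples and the size results. The fourth section studies power and the fifth concludes. All proofs are in the Appendix.

## 2 GMM with misspecification and weak identification

Let $f_T(\theta)$ be the average of $k$ moment functions over $T$ observations, with $\theta\in\mathbb R^m$ and $k>m$. Let $q_T(\theta)$ be its Jacobian, $\mu_f(\theta)$ its mean and $V_{ff}(\theta)$ its asymptotic covariance matrix. The pseudo-true value $\theta^*$ minimizes
$$Q_p(\theta)=\mu_f(\theta)'V_{ff}(\theta)^{-1}\mu_f(\theta).$$
We test $\mathrm H_0:\theta^*=\theta_0$ and evaluate all functions at $\theta_0$. We use the conditions of KZ, including their local sequences for the means.

**Assumption 1.** $\sqrt T(f_T',\operatorname{vec}(q_T)')'$ converges in distribution to a normal vector with finite mean and covariance matrix
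$$V=\begin{pmatrix}V_{ff}&V_{f\theta}\\ V_{\theta f}&V_{\theta\theta}\end{pmatrix},$$
with $V_{ff}$ nonsingular.

**Assumption 2.** The covariance matrix estimator satisfies $\hat V\to_p V$.

Define $\operatorname{vec}(\hat D)=\operatorname{vec}(q_T)-\hat V_{\theta f}\hat V_{ff}^{-1}f_T$ and $\hat V_{\theta\theta.f}=\hat V_{\theta\theta}-\hat V_{\theta f}\hat V_{ff}^{-1}\hat V_{f\theta}$, and standardize:
$$X_T=\sqrt T\hat V_{ff}^{-1/2}f_T,\qquad Y_T=\sqrt T\hat V_{ff}^{-1/2}\hat D,\qquad \hat\Sigma=(I_m\otimes\hat V_{ff}^{-1/2})\hat V_{\theta\theta.f}(I_m\otimes\hat V_{ff}^{-1/2}).$$
By Slutsky's theorem $(X_T,Y_T,\hat\Sigma)\to_d(X,Y,\Sigma)$, where $X$ and $Y$ are independent and
$$X\sim N(\mu,I_k),\qquad \operatorname{vec}(Y)\sim N(\operatorname{vec}(D),\Sigma).\tag{1}$$
The vector $\mu$ measures misspecification and the $k\times m$ matrix $D$ measures identification. Under $\mathrm H_0$ the first order condition gives $D'\mu=0$, as in Theorem 4 of KZ. We define statistics as functions of $(X,Y,\Sigma)$. Their sample versions use $(X_T,Y_T,\hat\Sigma)$.

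Let $\Sigma_{ij}$ be the $k\times k$ blocks of $\Sigma$. The $m\times m$ matrices $\Sigma[x]$ and $\Gamma$ have elements $x'\Sigma_{ij}x$ and $\operatorname{tr}\Sigma_{ij}$ respectively. We assume throughout that $\Gamma$ is nonsingular, which still allows $V$ to be singular. The score and the DRLM statistic are
$$w=Y'X,\qquad DRLM=w'W^{-1}w,\qquad W=Y'Y+\Sigma[X],$$
with a generalized inverse if needed. Direct calculation gives
$$\Omega=\operatorname{var}(w)=D'D+\Sigma[\mu]+\Gamma,\qquad E(W)=\Omega+\Gamma,$$
so $\Gamma$ is the component that is counted twice.

We define the effective number of moments $r$ and an index $\epsilon$ by
$$r=1/\lambda_{\max}\big((\Gamma^{-1}\otimes I_k)\Sigma\big),\qquad \epsilon=\lambda_{\max}(\Omega^{-1}\Gamma)/r\le 1/r .$$
The number $r$ is consistently estimable. It satisfies $1/m\le r\le k$, and $r=k$ exactly when $\Sigma=\Sigma_0\otimes I_k$, which we call the Kronecker case. The index $\epsilon$ is small when there are many moments, or when identification or misspecification is strong in every direction.

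Below, $c$ is the $1-\alpha$ quantile of $\chi^2(m)$, $\preceq$ is the positive semi-definite order, and $x_+=\max(x,0)$.

## 3 Corrected double robust score test

### 3.1 Size of the DRLM test

Theorem 5 of KZ asserts that, under $\mathrm H_0$ and for every $\alpha$,
$$\limsup_{T\to\infty}\Pr[DRLM>c]\le\alpha.\tag{2}$$

**Theorem 1:** In each of the following cases there is a model that satisfies Assumptions 1 and 2, has $\theta_0$ as the unique minimizer of $Q_p$, and violates (2).

**a.** Any $k>m$ and any $\Sigma$ for which some $\Sigma_\lambda=\sum_{i,j}\lambda_i\lambda_j\Sigma_{ij}$ is not a multiple of $I_k$, at a suitable level $\alpha$.

**b.** $m=1$, $k=2$ and any level $\alpha\le1/2$, for a suitable nonsingular $\Sigma$.

**Proof.** See the Appendix. ∎

Part b embeds the delta method interval of Sobel (1982) for a product of two means. Its imperfect coverage is known from simulations, see MacKinnon et al. (2004).

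### 3.2 Corrected DRLM statistic

The weight matrix $W$ is thus too large in some problems and too small in others. One adjustment deals with both.

**Definition 1.** For $b\ge0$, the corrected DRLM statistic is
$$CDRLM_b=w'M_b^{-1}w,\qquad M_b=W-\Big(1-\frac br\Big)\Gamma,$$
when $M_b$ is positive definite. Otherwise it equals $DRLM$.

The choice $b=0$ gives an unbiased weight matrix, and $b=r$ gives the DRLM statistic. Our main result is the following.

**Theorem 2:** For every $m$ and $\alpha\in(0,1)$ there are finite constants $b_0$ and $C$, depending on $m$ and $\alpha$ only, such that the following holds under Assumptions 1 and 2 and $\mathrm H_0$, for all $k>m$, $\Sigma$, $\mu$ and $D$.

**a.** For every $b\ge0$,
$$\limsup_{T\to\infty}\big|\Pr[CDRLM_b>c]-\alpha\big|\le C(1+b)\,\epsilon .$$

**b.** For every $b\ge b_0$,
$$\limsup_{T\to\infty}\Pr[CDRLM_b>c]\le\alpha .$$

**Proof.** See the Appendix. ∎

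With $b=b_0$, the limiting rejection probability lies between $\alpha-C(1+b_0)\epsilon$ and $\alpha$ on the whole null hypothesis. Since $M_b\preceq W$ for $b\le r$, we also recover the KZ bound and improve on it.

**Corollary 1.** If $r\ge b_0$, then (2) holds at level $\alpha$. If $r>b_0$, the test based on $CDRLM_{b_0}$ is size correct, and it rejects whenever the DRLM test does on the event $\hat r\ge b_0$, whose probability tends to one.

The proof does not give a numerical value for $b_0$. The choice $b=\sqrt r$ avoids it: the error in part a is then $O(r^{-1/2})$, and part b applies for all $r\ge b_0^2$.

### 3.3 Explicit constants for Kronecker covariance matrices

In the Kronecker case $M_b=Y'Y+(X'X-\kappa)\Sigma_0$ with $\kappa=k-b$. The correction therefore subtracts a constant from the Anderson–Rubin statistic $X'X$. Taking the positive part, as in James–Stein estimation, gives
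$$DRLM^+_\kappa=w'\big[Y'Y+(1-\kappa/X'X)_+\,\Sigma[X]\big]^{-1}w .$$
This statistic lies between $DRLM$ and the statistic $w'(Y'Y)^{-1}w$ of Kleibergen (2005).

**Theorem 3:** Let Assumptions 1 and 2 and $\mathrm H_0$ hold with $\Sigma=\Sigma_0\otimes I_k$. For every $\alpha\in(0,1)$, each of the following statistics exceeds $c$ with limiting probability at most $\alpha$.

**a.** For any $k>m$, the statistic $DRLM_\kappa^+$ with $\kappa=\max(c,\;k-2m-2-c)$.

**b.** For $m=1$ and $k\ge3$, the statistic $w^2/\{\Sigma_0\,h(W/\Sigma_0)\}$, where $\Sigma_0=\Gamma/k$, $\kappa=k-2$ and
$$h(x)=\begin{cases}x-\kappa,&x\ge2\kappa,\\ x^2/(4\kappa),&x<2\kappa.\end{cases}$$

Both statistics strictly exceed $DRLM$ whenever $w\ne0$.

**Proof.** See the Appendix. ∎

Theorems 1a and 3 together determine the scope of the KZ bound when $m=1$, and more generally when the blocks $\Sigma_{ij}$ are symmetric. It holds at all levels and for all null values of $(\mu,D)$ if and only if $\Sigma$ has the Kronecker form.

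Theorem 3 also gives an explicit, randomized test for any $\Sigma$. Adding independent normal noise with covariance matrix $(\Gamma/r)\otimes I_k-\Sigma$ to $\operatorname{vec}(Y)$ produces the Kronecker case and leaves $(\mu,D)$ unchanged.

**Running example: Linear asset pricing model.** With i.i.d. errors, $\Sigma$ has the Kronecker form and $k$ is the number of test assets. For $k=25$ and a 5% level, Theorem 3 permits $\kappa=23$ with one factor, $\kappa=13.0$ with two factors and $\kappa=9.2$ with three. The DRLM test uses $\kappa=0$.

## 4 Power

We study power in the limit problem (1), now without imposing $D'\mu=0$. Let $Z\sim N(0,I_m)$.

**Theorem 4:** Fix $m$ and $b$. Consider any sequence of problems (1) along which $\epsilon\to0$, $\Omega^{-1/2}D'\mu\to d$ and $\Omega^{-1/2}\Gamma\Omega^{-1/2}\to G$. Then
$$CDRLM_b\to_d|Z+d|^2,\qquad DRLM\to_d(Z+d)'(I_m+G)^{-1}(Z+d).$$
In the Kronecker case, both statistics of Theorem 3 also converge to $|Z+d|^2$.

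**Proof.** See the Appendix. ∎

When the noise from many moments dominates the signal, $G=I_m$ and the DRLM statistic is half the corrected one. For $m=1$ and $\alpha=0.05$, the DRLM test then has null rejection probability 0.56%. Its power is 51% where that of the corrected test is 80%.

KZ ask whether the invariant power envelope of Andrews et al. (2006) has a counterpart under misspecification. We obtain one for large $k$, which complements the one-parameter result of Yap (2025).

Normalize the Kronecker case to $\Sigma=I_{km}$. Tests that are invariant to rotations of the moments depend on $S=(X,Y)'(X,Y)$, whose distribution depends on $\Lambda=(\mu,D)'(\mu,D)$. For sequences $a_k\ge0$ and $\Delta_k\succeq0$, put
$$\Omega_k=(k+a_k)I_m+\Delta_k,\qquad \Lambda_k(d)=\begin{pmatrix}a_k&d'\Omega_k^{1/2}\\ \Omega_k^{1/2}d&\Delta_k\end{pmatrix}.$$

**Theorem 5:** Fix $\rho>0$, suppose that $\Lambda_k(d)\succeq0$ for all $|d|=\rho$, and let $k\to\infty$. Consider any sequence of invariant tests whose rejection probability at $\Lambda_k(0)$ is at most $\alpha+o(1)$. Its power at $\Lambda_k(d)$, averaged uniformly over $|d|=\rho$, is at most $\Pr[|Z+d|^2>c]+o(1)$. The tests of Definition 1, with $b$ fixed, and of Theorem 3 attain this bound at every such $d$.

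**Proof.** See the Appendix. ∎

## 5 Conclusions

The $\chi^2$ bound for the DRLM statistic does not hold for all covariance matrices, and it can be far from sharp when it does hold. A single correction of the weight matrix restores the bound and makes it sharp up to order $1/r$.

Like the result of KZ, ours concern limits in $T$ for fixed $k$ under local misspecification. Uniformity in $k$ refers to these limits. Our power comparisons are with the DRLM test that uses $\chi^2$ critical values. The smallest valid $b_0$ for general covariance matrices remains to be determined.

## Appendix: Lemmas and Proofs

The constants $C$, and those implied by $O(\cdot)$, depend on $m$ and $\alpha$ only. We write $\|\cdot\|$ for the operator norm, and $\phi_m$ and $\bar F_m$ for the density and survival function of $\chi^2(m)$.

We represent $X=\mu+e$ and the columns of $Y$ as $Y_j=D_j+B_jz$. Here $e$ and $z$ are independent standard normal vectors, and the $B_j$ are the row blocks of $\Sigma^{1/2}$, so that $B_iB_j'=\Sigma_{ij}$. Replacing $Y$ by $YA$, with $A$ nonsingular, changes neither $r$, nor $\epsilon$, nor any quadratic form $w'M_b^{-1}w$. We use this to normalize.

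For pairs of a vector and a symmetric matrix, let
$$\mathcal R^-=\{(u,A):A\succ0,\ u'A^{-1}u>c\},\qquad \mathcal R^+=\{(u,A):A\succ0,\ u'A^{-1}u<c\}^{\mathrm c}.$$
The first set is open, the second is closed, and the rejection region of $CDRLM_b$ lies between them. By the portmanteau theorem, all limit points of its rejection probability lie between $\Pr[(w,M_b)\in\mathcal R^-]$ and $\Pr[(w,M_b)\in\mathcal R^+]$. It therefore suffices to work with (1).

### A.1 Lemmas

The first lemma reduces the problem to $2m$ dimensions, whatever the value of $k$. It extends the conditioning argument of Kleibergen (2005) by conditioning on parts of both $X$ and $Y$.

**Lemma 1.** Let $\Omega\preceq I_m$ and $\|\Sigma\|\le\sigma^2\le1$. There are a $\sigma$-field $\mathcal F$ and a vector $g\sim N(0,I_{2m})$, independent of $\mathcal F$, such that
$$w=D'\mu+Lg+w_2(g),\qquad W=W_0+W_1(g)+W_2(g).$$
The map $W_1$ is linear, and $w_2$ and $W_2$ are homogeneous quadratic. Their coefficients, and the matrices $L$ and $W_0$, are $\mathcal F$-measurable, with
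$$|w_2(g)|\le\sigma|g|^2,\qquad\|W_1(g)\|\le C\sigma\|W_0\|^{1/2}|g|,\qquad\|W_2(g)\|\le C\sigma^2|g|^2.$$
The matrices $U_1=LL'-\Omega$ and $U_2=W_0-\Gamma-\Omega$ satisfy $\|EU_i\|\le C\sigma^2$ and $E\|U_i\|^2\le C\sigma^2$.

**Proof:** Let $P_1$ be an orthogonal projection of rank $m$ whose range contains $B_1'\mu,\dots,B_m'\mu$. Put $Y^1_j=B_jP_1z$ and $Y^0=Y-Y^1$, so that $Y^{0\prime}\mu=D'\mu$. Let $P_2$ be an orthogonal projection of rank $m$, chosen as a measurable function of $Y^0$, whose range contains the columns of $Y^0$. Put $X^1=P_2e$ and $X^0=X-X^1$, so that $Y^{0\prime}X^0=D'\mu$.

Let $\mathcal F$ be generated by $(I-P_1)z$ and $(I-P_2)e$. Let $g$ collect the coordinates of $P_1z$ and $P_2e$ in orthonormal bases of the two ranges. Then $g$ is standard normal and independent of $\mathcal F$, and the expansion of $w$ holds with
$$Lg=Y^{0\prime}X^1+Y^{1\prime}X^0,\qquad w_2(g)=Y^{1\prime}X^1 .$$
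The matrix $W$ is the Gram matrix of the vectors $(Y_j,B_j'X)$. Each is the sum of $(Y_j^0,B_j'X^0)$ and a linear function of $g$ of length at most $\sigma|g|$. This gives the expansion of $W$, with $W_0=Y^{0\prime}Y^0+\Sigma[X^0]$, and the three norm bounds.

We have $LL'=Y^{0\prime}Y^0+J$, where $J$ is the Gram matrix of the vectors $P_1B_j'X^0$. It remains to show that
$$Y^{0\prime}Y^0-D'D-\Gamma,\qquad \Sigma[X^0]-\Sigma[\mu]-\Gamma,\qquad J-\Sigma[\mu]$$
have elements with means and second moments $O(\sigma^2)$. We use the Gaussian Poincaré inequality $\operatorname{var}F(z)\le E|\nabla F(z)|^2$.

The $(i,j)$ element of the first matrix has mean $-\operatorname{tr}(B_iP_1B_j')=O(\sigma^2)$. Its variance is at most $\sigma^2E(|Y^0_i|+|Y_j^0|)^2\le4\sigma^2$, because $D'D+\Gamma\preceq I_m$.

Given $Y^0$, the $(i,j)$ element of the second matrix has mean $-\operatorname{tr}(\Sigma_{ij}P_2)=O(\sigma^2)$. Its conditional variance is at most $\sigma^2E[(|B_i'X^0|+|B_j'X^0|)^2\mid Y^0]\le4\sigma^2$, because $\Sigma[\mu]+\Gamma\preceq I_m$.

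For the third matrix, write $P_1B_j'X^0=B_j'\mu+P_1B_j'(I-P_2)e$. The first term has length at most one. Given $Y^0$, the second is centered normal in an $m$-dimensional space, with covariance matrix of norm at most $\sigma^2$. The claim follows on expanding the inner products. ∎

The next lemma is a uniform version of the classical fact that odd terms in an Edgeworth expansion vanish on symmetric sets, see Hall (1992).

**Lemma 2.** Let $g=(Z',v')'\sim N(0,I_{2m})$, $u=Z+u_2(g)$ and $A=I_m+A_0+A_1(g)+A_2(g)$. Here the $A_i$ are symmetric, $A_1$ is linear, and $u_2$ and $A_2$ are homogeneous quadratic. Suppose that
$$|u_2(g)|\le\delta|g|^2,\qquad\|A_0\|\le\delta,\qquad\|A_1(g)\|\le\delta|g|,\qquad\|A_2(g)\|\le\delta^2|g|^2.$$
Then, with $c_1=c\,\phi_m(c)/m$,
$$\Pr[(u,A)\in\mathcal R^\pm]=\alpha-c_1\operatorname{tr}A_0+O(\delta^2).$$

**Proof:** The claim is trivial for $\delta$ bounded away from zero, so let $\delta$ be small. Put $\varrho=1+|g|$ and $Q=|Z|^2$. We work on the event $\varrho\le\delta^{-1/6}$, whose complement has probability $O(\delta^2)$. On this event $A\succ0$ and $A^{-1}=I_m-A_0-A_1(g)+O(\delta^2\varrho^2)$. Hence
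$$u'A^{-1}u=Q+p(g)+O(\delta^2\varrho^4),\qquad p(g)=2Z'u_2(g)-Z'A_1(g)Z-Z'A_0Z .$$
The polynomial $p$ has degree three and coefficients $O(\delta)$.

Let $g^*=(\sqrt c\,Z'/|Z|,v')'$. It is symmetrically distributed and independent of $Q$. Both $p(g)$ and $p(g^*)$ are $O(\delta^{1/2})$ on our event. So if $|Q-c|>c/2$, then $u'A^{-1}u-c$ and $Q-c+p(g^*)$ have the same nonzero sign.

If $|Q-c|\le c/2$, then $\varrho\le C(1+|v|)$. The mean value theorem gives $p(g)=p(g^*)+\vartheta(Q-c)$ with $|\vartheta|\le C\delta\varrho^2\le1/2$. Thus
$$\frac{u'A^{-1}u-c}{1+\vartheta}=Q-c+p(g^*)+O\big(\delta^2(1+|v|)^5\big).$$
The density of $Q$ is bounded on $[c/2,3c/2]$. Conditioning on $g^*$ shows that each event $\{(u,A)\in\mathcal R^\pm\}$ differs from $\{Q>c-p(g^*)\}$ with probability $O(\delta^2)$.

Finally, $|\bar F_m(c-t)-\alpha-\phi_m(c)t|\le Ct^2$ for all real $t$. Therefore
$$\Pr[Q>c-p(g^*)]=\alpha+\phi_m(c)Ep(g^*)+O(\delta^2).$$
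The first two terms of $p$ are odd in $g$, so $Ep(g^*)=-(c/m)\operatorname{tr}A_0$. ∎

**Lemma 3.** Let $Q\sim\chi^2(m)$ and $\xi\sim\chi^2(\nu)$ be independent, and let $s\in[0,1]$.

**a.** If $\kappa=\nu-2-c>0$, then $\Pr[Q(1-s+s\kappa/\xi)>c]\le\alpha$.

**b.** If $m=1$ and $\gamma=\nu-1-c>0$, then $\Pr[Q>c(1-s+s\xi/\gamma)]\le\alpha$.

**Proof:** Both probabilities are continuous in $s$ and equal $\alpha$ at $s=0$. We show that their derivatives are nonpositive for $0<s<1$. In both parts $t=1-s+s\zeta$, which lies between $1$ and $\zeta$.

**a.** Let $\zeta=\kappa/\xi$. The probability is $E\bar F_m(c/t)$, and its derivative is a positive multiple of
$$E\big[t^{-m/2-1}e^{-c/(2t)}(\zeta-1)\big]\le E\big[e^{-c/(2\zeta)}(\zeta-1)\big].$$
The inequality holds pointwise, as one checks separately for $\zeta\ge1$ and $\zeta\le1$. Reweighting by $e^{-c\xi/(2\kappa)}$ turns $\xi$ into $\kappa/(\kappa+c)$ times a $\chi^2(\nu)$ variable. Then $\zeta$ has mean $(\kappa+c)/(\nu-2)=1$, so the right side is zero.

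**b.** Let $\zeta=\xi/\gamma$. Since $\phi_1$ is decreasing, the derivative is
$$-cE[\phi_1(ct)(\zeta-1)]\le-cE[\phi_1(c\zeta)(\zeta-1)].$$
Reweighting by $\phi_1(c\zeta)$ turns $\zeta$ into $1/(\gamma+c)$ times a $\chi^2(\nu-1)$ variable, which has mean one. The right side is again zero. ∎

### A.2 Proof of Theorem 1

We first show that every $(\mu,D,\Sigma)$ with $\mu\ne0$ and $D'\mu=0$ arises in a model with a unique pseudo-true value. Take $\beta>\|\Sigma\|$ and
$$f_t(\theta)=T^{-1/2}(1+\beta|\theta|^2)(\mu+D\theta)+e_t+\Psi_t\theta .$$
Here $e_t\sim N(0,I_k)$ and $\operatorname{vec}(\Psi_t)\sim N(0,\Sigma)$ are independent and i.i.d. over $t$, and the data are the coefficients of this polynomial in $\theta$. Then $V_{ff}(\theta)\preceq(1+\beta|\theta|^2)I_k$, so
$$TQ_p(\theta)\ge(1+\beta|\theta|^2)(|\mu|^2+|D\theta|^2),$$
with equality at zero. Hence $\theta_0=0$ is the unique minimizer. With sample covariance matrices the assumptions hold and the limit is (1). It thus suffices to find such values with $\Pr[(w,W)\in\mathcal R^-]>\alpha$.

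**a.** Choose $\mu$ that is not an eigenvector of $\Sigma_\lambda$, and $y\perp\mu$ with $\gamma=y'\Sigma_\lambda\mu<0$. As $k>m$, there is a $D$ of full column rank with $D\lambda=y$ and $D'\mu=0$. Put $v=|y|^2+\mu'\Sigma_\lambda\mu$, and consider the noise value
$$(e,z)=t\Big(y,\ \sum_j\lambda_jB_j'\mu\Big),$$
which has squared length $t^2v$. At this value $X=\mu+ty$ and $Y\lambda=y+t\Sigma_\lambda\mu$. For small $t>0$ we have $W\succ0$ and
$$DRLM\ge\frac{(\lambda'w)^2}{\lambda'W\lambda}=\frac{(tv+t^2\gamma)^2}{v+4t\gamma+o(t)}=t^2v-2t^3\gamma+o(t^3)>t^2v .$$
So there are numbers $0<x_1<x_2$ and a ball of noise values on which $|(e,z)|^2<x_1$, $W\succ0$ and $DRLM>x_2$.

Now multiply $(\mu,D)$ and the ball by $n\ge1$. This multiplies $DRLM$ by $n^2$. Hence $DRLM>n^2x_2$ with probability at least a positive constant times $e^{-n^2x_1/2}$. For large $n$ this exceeds $\alpha=\bar F_m(n^2x_2)$.

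**b.** Take
$$\Sigma=\operatorname{diag}(1,\eta^4),\qquad \mu=\big(a/\sqrt2,\ -a^2/(2\eta)\big)',\qquad D=\big(a/\sqrt2,\ \eta\big)'.$$
As $\eta\to0$, $DRLM$ converges almost surely to $(X_1Y_1-a^2/2)^2/(X_1^2+Y_1^2)$. Write $(X_1+Y_1)/\sqrt2=a+u$ and $(X_1-Y_1)/\sqrt2=v$, with $u$ and $v$ independent standard normal. With $R^2=(a+u)^2+v^2$, the limit is $(R^2-2v^2-a^2)^2/(4R^2)$. It is at most $c$ exactly when $|R-A|\le s$, where $s=\sqrt c$ and $A=(a^2+2v^2+c)^{1/2}$.

Let $a\to\infty$. The events $|v|>\sqrt a$ and $a+u<0$ have probability $O(a^{-3})$. Outside them the condition reads $u_-\le u\le u_+$, with
$$u_\pm=\sqrt{(A\pm s)^2-v^2}-a=\pm s+\frac{v^2+c}{2a}\pm\frac{sv^2}{2a^2}+O\Big(\frac{1+v^4}{a^3}\Big).$$
Expand the normal distribution function to second order around $\pm s$, and use $E(v^2+c)^2=3+2c+c^2$. The rejection probability of the limit is
$$\alpha+\frac{s\,e^{-c/2}}{4\sqrt{2\pi}\,a^2}\,(c^2+2c-1)+O(a^{-3}).$$
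For $\alpha\le1/2$ we have $c>0.45>\sqrt2-1$, so this exceeds $\alpha$ for large $a$. By Fatou's lemma the same holds for $DRLM$ with small $\eta>0$. ∎

### A.3 Proof of Theorem 2

Let $K=(b/r)\Gamma$ and normalize so that $\Omega+K=I_m$. Put $\sigma^2=\|\Gamma\|/r$ and $\eta=\|K\|=b\sigma^2\le1$. The definition of $r$ gives $\|\Sigma\|\le\sigma^2$, and $\Omega\preceq I_m$ gives $\sigma^2\le\epsilon$. Let $\pi$ denote either of the probabilities $\Pr[(w,M_b)\in\mathcal R^\pm]$.

*Expansion.* Suppose that $\sigma\le1$ and $\eta\le1/4$, and apply Lemma 1. The event
$$\mathcal E=\{\|U_1\|+\|U_2\|\le1/4\}$$
belongs to $\mathcal F$, and its complement has probability $O(\sigma^2)$. On $\mathcal E$, the matrix $H=LL'=I_m-K+U_1$ has eigenvalues in $[1/2,5/4]$, and $\|W_0\|\le3$. Also
$$M_b=H+(K+U_2-U_1)+W_1(g)+W_2(g).$$
After an $\mathcal F$-measurable rotation of $g$, the vector $H^{-1/2}Lg$ consists of its first $m$ coordinates. Conditionally on $\mathcal F$, Lemma 2 then applies to $u=H^{-1/2}w$ and $A=H^{-1/2}M_bH^{-1/2}$, with
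$$\delta=C(\sigma+\eta+\|U_1\|+\|U_2\|),\qquad \operatorname{tr}A_0=\operatorname{tr}(K+U_2-U_1)+O(\delta^2).$$
We have $E\delta^2=O(\sigma^2+\eta^2)$. By the Cauchy–Schwarz inequality, $E[U_i1_{\mathcal E}]=EU_i+O(\sigma^2)=O(\sigma^2)$. Taking expectations gives
$$\pi=\alpha-c_1\operatorname{tr}K+O(\sigma^2+\eta^2).\tag{3}$$

*Part a.* We have $\sigma^2+\eta\le(1+b)\epsilon$ and $\operatorname{tr}K\le m\eta$. The claim follows from (3) when $\sigma\le1$ and $\eta\le1/4$. Otherwise $(1+b)\epsilon>1/4$ and it is trivial.

*Part b.* Let $b\ge1$, so that $\sigma^2=\eta/b\le1$. Let $C_1$ be the constant in the remainder of (3), and put $\eta_0=\min\{1/4,c_1/(2C_1)\}$. If $\eta\le\eta_0$ and $b\ge2C_1/c_1$, then $\operatorname{tr}K\ge\eta$ and (3) give
$$\pi\le\alpha-c_1\eta+C_1\eta/b+C_1\eta^2\le\alpha .$$

It remains to find a threshold for $b$ that gives $\pi\le\alpha$ in all problems with $\eta>\eta_0$. If there were none, there would be a sequence of problems, with $k$ allowed to vary, along which $b\to\infty$, $\eta>\eta_0$ and $\pi>\alpha$. Then $\sigma^2\le1/b\to0$. Along a subsequence $K\to K_\infty$, where $0\preceq K_\infty\preceq I_m$ and $K_\infty\ne0$.

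Lemma 1 gives $M_b\to_pI_m$ and $w\to_dN(0,I_m-K_\infty)$. Hence
$$\limsup\pi\le\Pr[Z'(I_m-K_\infty)Z\ge c]<\alpha,$$
a contradiction. We take $b_0$ to be the largest of $1$, $2C_1/c_1$ and this threshold. ∎

Corollary 1 follows by taking $b=r$ and $b=b_0$.

### A.4 Proof of Theorem 3

Normalize to $\Sigma=I_{km}$. Each statistic is almost surely continuous at the limit. It is also piecewise a nonconstant rational function of $(X,Y)$, so it has no atom at $c$. It therefore suffices to treat (1). The comparison with $DRLM$ follows from $(1-\kappa/X'X)_+<1$ and $h(x)<x$ for $x>0$.

**a.** Rotate $\mathbb R^k$ so that $D$ is supported on the first $m$ rows and $\mu$ on the last $k-m$ rows. Split $X$ and $Y$ accordingly into $(X_1,X_2)$ and $(Y_1,Y_2)$. Then $X_1$ and $Y_2$ have mean zero.

Condition on $(X_2,Y_1)$, and put $a=|X_2|^2$ and $y=Y_2'X_2/\sqrt a$. Then $X_1$ and $y$ are independent standard normal vectors, and $Y_2'Y_2=yy'+\mathcal W$. Here $\mathcal W$ is an independent standard Wishart matrix with $k-m-1$ degrees of freedom. Consequently
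$$w=Y_1'X_1+\sqrt a\,y\sim N(0,H),\qquad H=Y_1'Y_1+aI_m,\qquad Q=w'H^{-1}w\sim\chi^2(m).$$

*The case $\kappa=c$.* If $DRLM_c^+>c$, there is a unit vector $\lambda$ with
$$(\lambda'w)^2>c\{|Y\lambda|^2+(|X|^2-c)_+\}.$$
Since $(\lambda'w)^2\le|X|^2|Y\lambda|^2$, this first forces $|X|^2>c$. It then forces $(|X|^2-c)(|Y\lambda|^2-c)>0$, so $|Y\lambda|^2>c$ and $(\lambda'w)^2>c^2$.

Put $H_\lambda=\lambda'H\lambda$ and $Q_\lambda=(\lambda'w)^2/H_\lambda$. By the Cauchy–Schwarz inequality, $Q_\lambda\le Q$ and $Q_\lambda\le|X_1|^2+(\lambda'y)^2$. The latter gives $|Y\lambda|^2+|X|^2\ge H_\lambda+Q_\lambda$. Thus
$$(H_\lambda-c)(Q_\lambda-c)>0\quad\text{and}\quad H_\lambda Q_\lambda>c^2 .$$
Together these imply $Q\ge Q_\lambda>c$, an event of probability $\alpha$.

*The case $\kappa=k-2m-2-c\geq c$.* Put $\kappa_0=\min(a,\kappa)$. Then $H-\kappa_0I_m\succeq0$ and
$$Y'Y+(|X|^2-\kappa)_+I_m\succeq(H-\kappa_0I_m)+\mathcal W .$$
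Let $\tau=H^{-1}w$ and split $w=(H-\kappa_0I_m)\tau+\kappa_0\tau$. Use $w'M^{-1}w=\sup_\lambda(2\lambda'w-\lambda'M\lambda)$ and maximize the two resulting parts separately. This gives
$$DRLM^+_\kappa\le\tau'(H-\kappa_0I_m)\tau+\kappa_0^2\,\tau'\mathcal W^{-1}\tau\le Q\,(1-s+s\kappa/\xi),$$
where $s=\kappa_0|\tau|^2/Q\in[0,1]$ and $\xi=|\tau|^2/\tau'\mathcal W^{-1}\tau$.

We use the following fact from Muirhead (1982, Theorem 3.2.12). If $\mathcal W$ is an $m\times m$ standard Wishart matrix with $n\ge m$ degrees of freedom, and $\tau\ne0$ is independent of it, then $|\tau|^2/\tau'\mathcal W^{-1}\tau$ is $\chi^2(n-m+1)$ and independent of $\tau$. So $\xi\sim\chi^2(k-2m)$, independently of $w$. The number $s$ depends only on the direction of $H^{-1/2}w$, which is independent of $Q$. Conditioning on that direction, Lemma 3a applies with $\nu=k-2m$.

**b.** Rotate so that $\mu$ is supported on the first coordinate and the first coordinate of $D$ is zero. Exchange the first coordinates of $X$ and $Y$. This leaves $w$ and $W$ unchanged, and makes $X$ standard normal and independent of $Y$.

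Condition on $Y$ and put $y=|Y|^2$. Then $w^2=yQ$ and $W=y+Q+\xi$, with independent $Q\sim\chi^2(1)$ and $\xi\sim\chi^2(k-1)$. Let $\bar y=\max(y,\kappa)$. Since $h(x)=\max_{0\le t\le1}(tx-\kappa t^2)$, the choice $t=y/\bar y$ gives
$$\frac{w^2}{h(W)}\le\frac{\bar yQ}{\bar y-\kappa+Q+\xi}.$$
Rejection thus implies $(\bar y-c)Q>c(\bar y-\kappa+\xi)$. With $\gamma=\kappa-c$, this implies $\bar y>c$ and
$$Q>c+c\,\frac{\xi-\gamma}{\bar y-c}.$$
If $\gamma\le0$, then $Q>c$. If $\gamma>0$, Lemma 3b applies with $\nu=k-1$ and $s=\gamma/(\bar y-c)\in(0,1]$. ∎

### A.5 Proof of Theorem 4

Replace $Y$ by $Y\Omega^{-1/2}$, so that $\Omega=I_m$ and $\|\Sigma\|\le\|\Gamma\|/r=\epsilon$. Lemma 1 gives $w\to_dZ+d$ and $W-\Gamma\to_pI_m$. Since $(b/r)\Gamma\to0$, we obtain $M_b\to_pI_m$ and $W\to_pI_m+G$. This proves the two limits.

In the Kronecker case, normalize instead to $\Sigma=I_{km}$, so that $\lambda_{\min}(\Omega)=1/\epsilon\ge k$. The two weights in Theorem 3 differ from $M_0=W-kI_m$ by
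$$\{k-\kappa+(\kappa-|X|^2)_+\}I_m\qquad\text{and}\qquad 2+(2\kappa-W)_+^2/(4\kappa).$$
Here $|k-\kappa|$ is bounded. Also $|X|^2$ is stochastically at least $\chi^2(k)$, and for $m=1$, $W$ is stochastically at least $\chi^2(2k)$. Both differences are therefore $O_p(\sqrt k)=o_p(1/\epsilon)$, so they do not affect the limit. ∎

### A.6 Proof of Theorem 5

For a symmetric matrix $U$, the variable $\operatorname{tr}(US)$ has mean $\operatorname{tr}\{U(kI+\Lambda_k(d))\}$ and variance
$$v_d(U)=2\operatorname{tr}(\Pi_dU^2),\qquad \Pi_d=kI+2\Lambda_k(d).$$
For each eigenvalue $x$ of $\Delta_k$ we have $(k+2a_k)(k+2x)\ge k(k+a_k+x)$. It follows that
$$\|\Pi_0^{-1/2}\Pi_d\Pi_0^{-1/2}-I\|\le2|d|/\sqrt k ,$$
so $v_d/v_0\to1$ uniformly in $U\neq0$.

At $d=0$, the score $w$ is uncorrelated with the diagonal blocks of $S$. Standardize the distinct elements of $S$ using their mean and covariance matrix at $d=0$. We can do this so that the resulting vector $\tilde S$ has $\Omega_k^{-1/2}w$ as its first $m$ coordinates, while the others depend only on the diagonal blocks. At $\Lambda_k(d)$, its mean is $(d',0')'$ and its covariance matrix tends to the identity.

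Let $u_j$ be the eigenvalues of $U$, and let $\ell_j\ge0$ be the diagonal elements of $\Lambda_k(d)$ in an eigenbasis of $U$. The characteristic function $\varphi(U)=Ee^{i\operatorname{tr}(US)}$ satisfies
$$\log\varphi(U)=\sum_j\Big\{-\frac k2\log(1-2iu_j)+\frac{i\ell_ju_j}{1-2iu_j}\Big\}.$$
Write $v=v_d(U)$. If $v$ is bounded, then $\|U\|^2\le v/(2k)\to0$ and
$$\log\varphi(U)=iE\operatorname{tr}(US)-v/2+O(v\|U\|).$$
So the characteristic function of $\tilde S$ converges to that of $N((d',0')',I)$.

Put $\zeta=1+4\|U\|^2$. Taking real parts and using $\log(1+x)\ge x/(1+x)$ gives
$$-\log|\varphi(U)|\ge\max\{(k/4)\log\zeta,\ v/(2\zeta)\}.$$
Distinguishing $\zeta\ge\sqrt v$ from $\zeta<\sqrt v$, we find $|\varphi(U)|\le\max(v^{-k/8},e^{-\sqrt v/2})$ for $v\ge1$. For large $k$ the characteristic functions of $\tilde S$ thus have a common integrable bound. By Fourier inversion and Scheffé's lemma, $\tilde S$ converges to $N((d',0')',I)$ in total variation, both for $d=0$ and for each $|d|=\rho$.

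Any of the given tests therefore has level $\alpha+o(1)$ in this normal shift experiment. By dominated convergence, its average power there differs from the original one by $o(1)$. In the shift experiment, the likelihood ratio of the uniform mixture over $|d|=\rho$ is an increasing function of the length of the first $m$ coordinates. The Neyman–Pearson lemma gives the stated bound. Attainment follows from Theorem 4, applied along subsequences on which $G$ converges, because $\epsilon\le1/k$. ∎
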